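\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P^1(\mathbb R)}
\newcommand{\x}{\mathbf x}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title[Random Fibonacci-type matrices with weak stable disorder]{Exact asymptotics of the Lyapunov exponent and CLT variance for random Fibonacci-type matrices with weak stable disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study products of i.i.d. matrices with rows $(\xi\epsilon,\pm1)$ and $(1,0)$ as $\xi\downarrow0$. The random variable $\epsilon$ is assumed to be attracted, without centering, to a nondegenerate strictly stable law of index $0<\alpha\le2$. With the minus sign, these are the transfer matrices of the Anderson model at the band center. For every index and skewness we find the leading term of the Lyapunov exponent $\lambda$, the limit of the invariant measure, and the limit of $\sigma^2/\lambda$, where $\sigma^2$ is the variance in the CLT. All three are expressed through one explicit function. The formulas connect the Cauchy model to the Kappus--Wegner anomaly. When $\epsilon$ is centered with finite positive variance, we prove that $\sigma^2/\lambda\to\pi/3$, which identifies a constant computed numerically by Schomerus and Titov.
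\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper determines how the Lyapunov exponent and the CLT variance of a random Fibonacci-type recursion vanish when its random coefficient is scaled to zero. Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be i.i.d. real random variables, and put
\begin{equation}\label{eq:model}
Y_i=\begin{pmatrix}\xi\epsilon_i&\eta\\1&0\end{pmatrix},\qquad S_n=Y_n\cdots Y_1,\qquad \xi>0,\quad \eta\in\{-1,1\}.
\end{equation}
These products solve the recursion $u_{n+1}=\xi\epsilon_nu_n+\eta u_{n-1}$. Under mild conditions, $\frac1n\log\|S_n\|$ converges to the \emph{Lyapunov exponent} $\lambda(\xi)$, and $n^{-1/2}(\log\|S_n\|-n\lambda(\xi))$ converges in law to a centered Gaussian with variance $\sigma^2(\xi)$. Both numbers are governed by the \emph{invariant measure}, which is the law of the solution of
\begin{equation}\label{eq:inv}
X_\xi\sim\xi\epsilon+\frac{\eta}{X_\xi},\qquad \epsilon\text{ independent of }X_\xi.
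\end{equation}

Majumdar, Mariano, Panzo, Peng and Sisti \cite{MMPPS} consider matrices of this shape with both signs. For $\eta=-1$ and standard Cauchy $\epsilon$, they derive $\lambda(\xi)=\log\big((\xi+\sqrt{\xi^2+4})/2\big)$ and simulate $\sigma^2(\xi)$, with a close-up near $\xi=0$. Their derivation uses two properties of the Cauchy family: it is stable under sums, and it is preserved by $x\mapsto-1/x$. We ask what can be computed when only the first property is kept. It turns out that, to leading order in $\xi$, stability alone gives the exponent, the invariant measure and the variance.

Earlier exact results concern the indices $1$ and $2$. For $\eta=-1$, \eqref{eq:model} is the transfer matrix of the Anderson model at energy zero. The Cauchy case goes back to Lloyd \cite{Lloyd}, and the relation $\sigma^2\sim2\lambda$ for it appears in the physics literature \cite{DLA,TS}. For centered $\epsilon$ with light tails, Kappus and Wegner \cite{KW} found that the usual perturbation theory gives the wrong constant at this energy. Derrida and Gardner \cite{DG} obtained the correct constant and the nonuniform limit of the invariant measure. Rigorous treatments are given in \cite{CK,SB}. Schomerus and Titov \cite{ST} expressed the variance by iterated integrals and found $2\sigma^2/\lambda\approx2.094$. For closely related diffusions the variance is known as a series in an elliptic nome; see \cite{CDG,Tourigny}.

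For other indices, Titov and Schomerus \cite{TS} argue that anomalies persist, and Bienaim\'e and Texier \cite{BT} study continuum models with heavy tails at high energy. We know of no formula at the band center for an index other than $1$ and $2$. One obstacle is that for $\alpha<2$ the limiting motion on the projective line has jumps, so there is no ordinary differential equation for its invariant density.

Let $\psi(t)=1-\E[e^{it\epsilon}]$. Throughout the paper we assume that
\begin{equation}\label{S}\tag{S}
\psi(t)\sim e^{-i\omega}t^\alpha\ell(t)\quad\text{as }t\downarrow0,\qquad 0<\alpha\le2,\quad|\omega|<\frac\pi2,
\end{equation}
with $\ell$ positive and slowly varying at $0$. This is the usual condition for attraction, without centering, to a nondegenerate strictly stable law. It holds with $\alpha=2$ and $\omega=0$ if $\epsilon$ is centered with finite positive variance. It also holds for balanced regularly varying tails of index $\alpha<2$, provided $\epsilon$ is centered when $\alpha>1$ and, say, symmetric when $\alpha=1$. No density is required. Laws with a finite nonzero mean are excluded.

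Set
\begin{equation}\label{eq:theta}
(\theta,\kappa)=(0,\cos\omega)\ \text{ if }\eta=-1,\qquad(\theta,\kappa)=(\omega/\alpha,1)\ \text{ if }\eta=1.
\end{equation}
For $|\re s|<\alpha+\min(\alpha,1)$, define
\begin{equation}\label{eq:M}
M(s)=\exp\int_0^\infty\frac{e^{-\alpha t}-e^{-t}}{1-e^{-t}}\,\frac{\cosh st-1}{\sinh\alpha t}\,\frac{\mathrm dt}t,\qquad\text{and let}\qquad\Lambda_\alpha=\Gamma(\alpha)M(\alpha).
\end{equation}
Under \eqref{S}, we prove the following as $\xi\downarrow0$.

\begin{enumerate}
\item {\bf Lyapunov exponent} (See Theorem \ref{thm:lambda}):
\[
\lambda(\xi)\sim\tfrac12\Lambda_\alpha\re\psi(\xi)\ \text{ if }\eta=-1,\qquad\lambda(\xi)\sim\tfrac12\Lambda_\alpha|\psi(\xi)|\ \text{ if }\eta=1.
\]
For $\eta=-1$, the constant is strictly smaller than the one predicted by a uniformly distributed direction, unless $\alpha=1$ (Proposition \ref{prop:anomaly}).

\item {\bf Invariant measure} (See Theorem \ref{thm:measure}): $X_\xi$ converges in law to a random variable $X$ with an explicit characteristic function, and
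\[
\E|X|^s=M(s)\frac{\cos\theta s}{\cos(\pi s/2)},\qquad|\re s|<\min(1,2\alpha).
\]

\item {\bf Variance in the CLT} (See Theorem \ref{thm:var}): With $L(y)=\pi y/\sinh\pi y$, the ratio $\sigma^2(\xi)/\lambda(\xi)$ converges to
\begin{equation}\label{eq:R}
R(\alpha,\theta)=\frac2\pi\int_0^\infty\Big[1-L(y/\alpha)-\cosh(2\theta y)L(y)L(y/\alpha)+L(y)M(iy)^2\Big]\frac{\mathrm dy}{y^2}.
\end{equation}

\item {\bf Closed forms} (See Proposition \ref{prop:one} and Theorem \ref{thm:two}): $R(1,\theta)=2\theta\cot\theta$ and $R(2,0)=\pi/3$. The constant $2.094$ of \cite{ST} is therefore $2\pi/3$.
\end{enumerate}

Here is the reason the model can be solved. Up to sign, $Y_2Y_1$ is the product of a small upper shear and a small lower shear. The generator of a stable shear sends $|x|^s$ to a multiple of $|x|^{s-\alpha}$ in one case and of $|x|^{s+\alpha}$ in the other. Invariance thus becomes a two-term difference equation for a Mellin transform, and $M$ solves it. Difference equations of this kind have been used for chains with heavy-tailed resistances \cite{BSW} and for extrema of stable processes \cite{Kuz}. In the proofs we use $M$ to build an approximate corrector for the discrete product itself. We also use Le Page's contraction argument (see \cite{BL}) and the observation of Benoist and Quint \cite{BQclt} that the exact corrector is a logarithmic potential.

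Section \ref{sec:prelim} collects the classical results we need. Section \ref{sec:model} treats the Lyapunov exponent and the invariant measure, and Section \ref{sec:var} treats the variance.

\section{Preliminaries}\label{sec:prelim}

We identify the direction of $\x=(x_1,x_2)\ne\mathbf 0$ with $x=x_1/x_2\in\PP=\R\cup\{\infty\}$. Write $\langle x\rangle=\sqrt{1+x^2}$. The sine of the angle between two directions is the metric
\[
d(x,y)=\frac{|x-y|}{\langle x\rangle\langle y\rangle}\le1,
\]
and $x\mapsto\eta/x$ is an isometry for it.

In the next three theorems, the $Y_i$ are i.i.d. real $2\times2$ matrices with $|\det Y_1|=1$ and $\E\|Y_1\|^t<\infty$ for some $t>0$. The closed group generated by their support is assumed to be noncompact and to leave no nonempty finite subset of $\PP$ invariant. See \cite[Theorems II.4.1 and V.5.4]{BL} and \cite[Theorem 14.1]{BQ}.

\begin{thm}[Furstenberg]\label{thm:F}
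There is a unique invariant probability measure $\nu$ on $\PP$. It has no atoms, and
\[
\lambda=\int\E\left[\log\frac{\|Y_1\x\|}{\|\x\|}\right]\mathrm d\nu(x)>0.
\]
\end{thm}

\begin{thm}[Le Page]\label{thm:LP}
There is $\sigma^2>0$ such that $n^{-1/2}(\log\|S_n\|-n\lambda)$ and, for each $\x\neq\mathbf 0$, $n^{-1/2}(\log\|S_n\x\|-n\lambda)$ converge in law to $\mathcal N(0,\sigma^2)$.
\end{thm}

\begin{thm}[Guivarc'h]\label{thm:G}
For some $t>0$, we have $\sup_y\int d(x,y)^{-t}\dd\nu(x)<\infty$.
\end{thm}

We write $\int_{(c)}$ for the upward integral along $\re s=c$, and $\hat f(s)=\int_0^\infty f(t)t^{s-1}\dd t$ for the Mellin transform. Malmst\'en's integral for $\log\Gamma$ gives, for $u,v>0$ and $-u<\re s<v$,
\begin{equation}\label{eq:Malm}
\log\frac{\Gamma(u+s)\Gamma(v-s)}{\Gamma(u)\Gamma(v)}=\int_0^\infty\frac{e^{-ut}(e^{-st}-1)+e^{-vt}(e^{st}-1)}{1-e^{-t}}\,\frac{\mathrm dt}t.
\end{equation}

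\section{$\xi\cdot$Stable Parameter Model}\label{sec:model}

From now on $\xi$ is small. In estimates, $C$ and $c$ are positive constants that do not depend on $\xi$. Put
\[
\delta=|\psi(\xi)|,\qquad\gamma=\frac\alpha8,\qquad\Psi(t)=e^{-i\omega\sgn t}|t|^\alpha,\qquad\rho(t)=\max\big(|t|^{3\alpha/4},|t|^{5\alpha/4}\big).
\]
By \eqref{S}, Potter's bounds \cite[Theorem 1.5.6]{BGT} and $|\psi|\le2$, we have for all real $t$
\begin{equation}\label{eq:Potter}
\psi(\xi t)/\delta\to\Psi(t),\qquad|\psi(\xi t)|\le C\delta\rho(t).
\end{equation}
Since $\psi(t)+\psi(s)-\psi(t+s)=\E[(1-e^{it\epsilon})(1-e^{is\epsilon})]$ and $\E|1-e^{it\epsilon}|^2=2\re\psi(t)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\psi(\xi t)+\psi(\xi s)-\psi(\xi t+\xi s)|\le\E\big|(1-e^{it\xi\epsilon})(1-e^{is\xi\epsilon})\big|\le C\delta\sqrt{\rho(t)\rho(s)}.
\end{equation}
The truncation inequality for characteristic functions gives
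\begin{equation}\label{eq:tail}
\mathbb P(|\xi\epsilon|>u)\le u\int_0^{2/u}\re\psi(\xi t)\dd t\le C\delta u^{-3\alpha/4},\qquad u\ge1.
\end{equation}

Let us check the hypotheses of Section \ref{sec:prelim}. The moment condition follows from \eqref{eq:tail}. By \eqref{S}, $\epsilon$ is not constant. If $A\ne B$ are in the support of $Y_1$, then $AB^{-1}$ and $B^{-1}A$ are nontrivial upper and lower unipotent matrices. Hence the group is noncompact. The only finite orbit of the first matrix is $\{\infty\}$ and that of the second is $\{0\}$, so no nonempty finite set is invariant.

We denote the invariant measure by $\nu_\xi$ and let $X_\xi$ have this law. By Theorem \ref{thm:G}, $\log|X_\xi|$ is integrable. Since $Y_1$ maps $(x,1)$ to $x\,(\xi\epsilon_1+\eta/x,1)$, Theorem \ref{thm:F} gives $\lambda(\xi)=\E[\log|X_\xi|]$.

\subsection{An explicit corrector}

The function $M$ is even and holomorphic, has no zeros, is real on the real axis, and satisfies $M(0)=1$. In the strip $|\re s|<\min(\alpha,1)$, define
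\[
N(s)=\frac{\pi s}{\sin\pi s}M(s),\qquad K(s)=\Gamma(1+s)\Gamma(\alpha-s)M(\alpha-s).
\]
This strip contains $|\re s|\le3\gamma$.

\begin{lem}\label{lem:M}
We have
\begin{equation}\label{eq:KM}
K(s)M(s)=\Lambda_\alpha\frac{\pi s/\alpha}{\sin(\pi s/\alpha)}.
\end{equation}
In particular, $K$ is even and $K(0)=\Lambda_\alpha$. Moreover, as $y=\im s\to\pm\infty$, uniformly in closed substrips,
\begin{equation}\label{eq:growth}
|M(s)|=e^{-(\frac\pi{2\alpha}-\frac\pi2)|y|+o(|y|)},\qquad|N(s)|,\ |K(s)|=e^{-(\frac\pi{2\alpha}+\frac\pi2)|y|+o(|y|)}.
\end{equation}
\end{lem}

\begin{proof}
Let $k(t)=(e^{-\alpha t}-e^{-t})/(1-e^{-t})$. From \eqref{eq:M} and \eqref{eq:Malm},
\begin{align*}
\log\frac{M(s)M(\alpha-s)}{M(\alpha)}&=\int_0^\infty\Big[(\cosh st-1)k(t)\coth\frac{\alpha t}2-k(t)\sinh st\Big]\frac{\mathrm dt}t,\\
\log\frac{\Gamma(1+s)\Gamma(\alpha-s)}{\Gamma(\alpha)}&=\int_0^\infty\Big[(\cosh st-1)\frac{e^{-\alpha t}+e^{-t}}{1-e^{-t}}+k(t)\sinh st\Big]\frac{\mathrm dt}t.
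\end{align*}
The two brackets add up to $2(\cosh st-1)/(e^{\alpha t}-1)$. By \eqref{eq:Malm} with $u=v=1$, the sum of the integrals is $\log[\Gamma(1+s/\alpha)\Gamma(1-s/\alpha)]$. This proves \eqref{eq:KM}.

Next,
\[
\log|M(x+iy)|=\log M(x)-\int_0^\infty\frac{tk(t)\cosh xt}{\sinh\alpha t}\cdot\frac{1-\cos yt}{t^2}\dd t.
\]
The first factor of the integrand is bounded and tends to $(1-\alpha)/\alpha$ as $t\to0$, locally uniformly in $x$. Rescaling $t$ by $|y|$ shows that the integral is $\frac{\pi(1-\alpha)}{2\alpha}|y|+o(|y|)$. The estimates for $N$ and $K$ follow, the latter by Stirling's formula.
\end{proof}

Since $|\theta|<\pi/(2\alpha)$, we may define
\begin{equation}\label{eq:chi}
\chi(t)=\frac1{2\pi i}\int_{(\gamma)}\Gamma(s)M(s)e^{i\theta s}t^{-s}\dd s\quad(t>0),\qquad\chi(0)=1,\qquad\chi(-t)=\overline{\chi(t)}.
\end{equation}
The integrand decays exponentially in the strip $-\min(1,2\alpha)<\re s<\alpha+\min(\alpha,1)$. Its only pole there is at $0$, with residue $1$. The right edge of the strip is at least $3\alpha/2$. Moving the contour therefore gives, for $t>0$,
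\begin{equation}\label{eq:chibd}
|\chi(t)|+|t\chi'(t)|\le CW(t),\quad W(t):=\min(1,t^{-7\alpha/5}),
\end{equation}
and $\chi(t)=1+O(t^b)$ as $t\downarrow0$ for each $b<\min(1,2\alpha)$. By Mellin inversion, $\Gamma(s)M(s)e^{i\theta s}$ is the Mellin transform of $\chi$ in the part of the strip to the right of $0$, and of $\chi-1$ in the part to the left. We will use that $t^{\pm\gamma}\rho W$ and $\sqrt\rho\,W$ are integrable against $\mathrm dt/t$ on $(0,\infty)$.

Define continuous functions on $\R$ by
\[
H(x)=\re\int_0^\infty(1-e^{itx})\chi(t)\frac{\mathrm dt}t,\qquad D(x)=\re\int_0^\infty e^{itx}\Psi(t)\chi(t)\frac{\mathrm dt}t.
\]
The next two identities take over the role that invariance under inversion plays in the Cauchy model.

\begin{lem}\label{lem:HD}
For real $x\ne0$,
\[
H(x)-H(\eta/x)=\log|x|\qquad\text{and}\qquad D(x)+D(\eta/x)=\kappa\Lambda_\alpha.
\]
\end{lem}

\begin{proof}
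By \eqref{eq:growth}, the functions
\[
F_1(z)=\frac1{2\pi i}\int_{(\gamma)}N(s)e^{sz}\frac{\mathrm ds}{s^2},\qquad F_2(z)=\frac1{2\pi i}\int_{(\gamma)}K(s)e^{-sz}\frac{\mathrm ds}s
\]
are holomorphic for $|\im z|<\frac\pi2+\frac\pi{2\alpha}$, and they commute with complex conjugation. As $N$ and $K$ are even, the substitution $s\mapsto-s$ and the residue at $0$ give
\begin{equation}\label{eq:F}
F_1(z)-F_1(-z)=z,\qquad F_2(z)+F_2(-z)=\Lambda_\alpha.
\end{equation}

Let $\re p>0$. We have $\int_0^\infty(1-e^{-pt})t^{-s-1}\dd t=-\Gamma(-s)p^s$ for $0<\re s<1$, and $\int_0^\infty e^{-pt}t^{s-1}\dd t=\Gamma(s)p^{-s}$ for $\re s>0$. Inserting \eqref{eq:chi}, on the lines $\re s=\gamma$ and $\re s=\alpha-\gamma$ respectively, we get
\[
\int_0^\infty(1-e^{-pt})\chi(t)\frac{\mathrm dt}t=F_1(\log p+i\theta),\qquad\int_0^\infty e^{-pt}t^\alpha\chi(t)\frac{\mathrm dt}t=e^{i\alpha\theta}F_2(\log p+i\theta).
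\]
Let $p\to-ix$ and put $z(x)=\log|x|+i\theta-\frac{i\pi}2\sgn x$. Then
\begin{equation}\label{eq:HF}
H(x)=\re F_1(z(x)),\qquad D(x)=\re\big[e^{i(\alpha\theta-\omega)}F_2(z(x))\big].
\end{equation}
If $\eta=-1$, then $\theta=0$ and $z(\eta/x)=-z(x)$. If $\eta=1$, then $\alpha\theta=\omega$ and $z(\eta/x)=-\overline{z(x)}$. In both cases the lemma follows from \eqref{eq:F}.
\end{proof}

\subsection{The Lyapunov exponent}

By Lemma \ref{lem:HD}, the two formulas
\[
h(\x)=\log|x_2|+H(x_1/x_2)\quad(x_2\ne0),\qquad h(\x)=\log|x_1|+H(\eta x_2/x_1)\quad(x_1\ne0)
\]
define a single function on $\R^2\setminus\{\mathbf 0\}$. The difference $h(\x)-\log\|\x\|$ is a continuous function on $\PP$, and so it is bounded. We use $h$ in place of the logarithm of the norm. Its increment is
\[
\Delta(x):=h(Y_1\x)-h(\x)=H(\eta/x+\xi\epsilon_1)-H(\eta/x),
\]
with $\Delta(0)=0$. Define functions $D_\xi,V_\xi$ on $\PP$, vanishing at $\infty$, by
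\[
\E[\Delta(x)]=\delta D_\xi(\eta/x),\qquad\E[\Delta(x)^2]=\delta V_\xi(\eta/x).
\]

\begin{lem}\label{lem:inc}
As $\xi\downarrow0$, we have $D_\xi\to D$ and $V_\xi\to V$ uniformly on $\R$, where $V$ is the bounded continuous function given by the absolutely convergent integral
\begin{equation}\label{eq:V}
V(y)=\frac14\iint_{\R^2}e^{i(t+s)y}\big(\Psi(t)+\Psi(s)-\Psi(t+s)\big)\chi(t)\chi(s)\frac{\mathrm dt\dd s}{|ts|}.
\end{equation}
Moreover, $|D_\xi(y)-D_\xi(y')|\le Cd(y,y')^{\gamma/3}$ on $\PP$.
\end{lem}

\begin{proof}
We have $H(y+u)-H(y)=\frac12\int_\R e^{ity}(1-e^{itu})\chi(t)\dd t/|t|$. By Fubini's theorem,
\[
D_\xi(y)=\re\int_\R e^{ity}p(t)\dd t,\qquad p(t):=\frac{\psi(\xi t)\chi(t)}{\delta t}\mathbf 1_{(t>0)},
\]
and $V_\xi$ is given by \eqref{eq:V} with $\psi(\xi\,\cdot)/\delta$ in place of $\Psi$. Both limits follow from dominated convergence, using \eqref{eq:Potter}, \eqref{eq:CS} and \eqref{eq:chibd}. The same bounds give $|D_\xi|\le C$ and
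\begin{equation}\label{eq:hol}
|D_\xi(y)-D_\xi(y')|\le C|y-y'|^\gamma.
\end{equation}

Now let $|y|\ge\pi$ and $\tau=\pi/|y|$. Since $e^{i\tau y}=-1$, we have $|D_\xi(y)|\le\frac12\int|p(t+\tau)-p(t)|\dd t$. The range $t<\tau$ contributes at most $C\tau^{3\alpha/4}$. For $t\ge\tau$, the bounds \eqref{eq:Potter}, \eqref{eq:CS} and \eqref{eq:chibd} give
\[
|p(t+\tau)-p(t)|\le C\Big(\sqrt{\rho(\tau)\rho(t)}+\frac\tau t\rho(t)\Big)\frac{W(t)}t\le C\tau^\gamma\Big(\sqrt{\rho(t)}+t^{-\gamma}\rho(t)\Big)\frac{W(t)}t.
\]
Hence
\begin{equation}\label{eq:decay}
|D_\xi(y)|\le C\langle y\rangle^{-\gamma}.
\end{equation}

Let $r=d(y,y')$, and note that $|\langle y\rangle^{-1}-\langle y'\rangle^{-1}|\le r$. If one of $\langle y\rangle^{-1},\langle y'\rangle^{-1}$ is at most $r^{1/3}$, then both are at most $2r^{1/3}$, and we use \eqref{eq:decay}. Otherwise $|y-y'|\le r^{1/3}$, and we use \eqref{eq:hol}.
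\end{proof}

Let $Pf(x)=\E[f(\xi\epsilon+\eta/x)]$ be the transition operator on $\PP$, and put $f_\xi(x)=D_\xi(\eta/x)$.

\begin{thm}\label{thm:lambda}
Assume \eqref{S}. Then the Lyapunov exponent of \eqref{eq:model} satisfies
\[
\lambda(\xi)\sim\tfrac12\kappa\Lambda_\alpha|\psi(\xi)|\qquad\text{as }\xi\downarrow0.
\]
\end{thm}

\begin{proof}
Since $d(y+u,y)\le\min(1,|u|)$, Lemma \ref{lem:inc} gives
\[
|Pf_\xi(x)-D_\xi(x)|=|Pf_\xi(x)-f_\xi(\eta/x)|\le C\,\E\big[\min(1,|\xi\epsilon|)^{\gamma/3}\big]\to0.
\]
Together with Lemmas \ref{lem:HD} and \ref{lem:inc}, and continuity at $0$ and $\infty$, this shows that
\begin{equation}\label{eq:two}
f_\xi+Pf_\xi\to\kappa\Lambda_\alpha\quad\text{uniformly on }\PP.
\end{equation}
By invariance of $\nu_\xi$, we may replace $\log\|\cdot\|$ by $h$ in Theorem \ref{thm:F}. Thus
\[
\lambda(\xi)=\delta\int f_\xi\dd\nu_\xi=\frac\delta2\int(f_\xi+Pf_\xi)\dd\nu_\xi,
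\]
and \eqref{eq:two} finishes the proof.
\end{proof}

The Kappus--Wegner anomaly is the discrepancy between $\lambda(\xi)$ and the number $\lambda_{\mathrm{unif}}(\xi)$ obtained by putting the rotation-invariant measure in place of $\nu$ in Theorem \ref{thm:F}. It is present at every index except that of the Cauchy law.

\begin{prop}\label{prop:anomaly}
Assume \eqref{S} and let $\eta=-1$. Then $\lambda(\xi)/\lambda_{\mathrm{unif}}(\xi)\to2^{\alpha-1}M(\alpha)$ as $\xi\downarrow0$. The limit equals $1$ if $\alpha=1$ and is strictly smaller than $1$ otherwise.
\end{prop}

\begin{proof}
With $y=\eta/x$, we have $\|Y_1\x\|/\|\x\|=\langle y+\xi\epsilon_1\rangle/\langle y\rangle$ and $\log\langle y\rangle=\re\int_0^\infty(1-e^{ity})e^{-t}\dd t/t$. Under the rotation-invariant measure, $y$ is standard Cauchy. So
\[
\lambda_{\mathrm{unif}}(\xi)=\int_0^\infty\re\psi(\xi t)\,e^{-2t}\frac{\mathrm dt}t\sim2^{-\alpha}\Gamma(\alpha)\,\delta\cos\omega,
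\]
which gives the limit. Substituting $u=\alpha t$ in \eqref{eq:M}, we find
\[
\log M(\alpha)=\int_0^\infty\Big[1-\frac{1-e^{-u}}{1-e^{-u/\alpha}}\Big]\tanh\frac u2\,\frac{\mathrm du}u.
\]
The function $\alpha\mapsto(1-e^{-u/\alpha})^{-1}$ has the strictly increasing derivative $u^{-1}L(u/(2\pi\alpha))^2$. Comparing it with its tangent at $\alpha=1$ shows that the bracket is at most $(1-\alpha)u/(e^u-1)$, with equality only for $\alpha=1$. Hence $\log M(\alpha)\le(1-\alpha)\int_0^\infty(e^u+1)^{-1}\dd u=(1-\alpha)\log2$, with the same case of equality.
\end{proof}

\subsection{The invariant measure}

We first show that the direction loses its memory in about $1/\delta$ steps.

\begin{lem}\label{lem:mix}
If $|f(x)-f(y)|\le d(x,y)^{\gamma/3}$ on $\PP$, then $\|P^nf-\int f\dd\nu_\xi\|_\infty\le Ce^{-c\delta n}$ for all $n\ge0$ and all small $\xi$.
\end{lem}

\begin{proof}
Since $\|Y_1^{\pm1}\|\le1+|\xi\epsilon_1|$, we have $|\Delta(x)|\le C+\log(1+|\xi\epsilon_1|)$. Use Lemma \ref{lem:inc} on the event $|\xi\epsilon_1|\le1$ and \eqref{eq:tail} on its complement. This gives, uniformly in $x$,
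\[
\E\big[\Delta(x)^2e^{\alpha|\Delta(x)|/2}\big]\le C\delta,\qquad\E\big[e^{\alpha|\Delta(x)|/2}\big]\le C.
\]
Let $B=h(S_2\x)-h(\x)$. Conditioning on $Y_1$ gives $\E[B^2e^{\alpha|B|/2}]\le C\delta$, and $\E[B]=\delta(\kappa\Lambda_\alpha+o(1))$ by \eqref{eq:two}. As $e^{-u}\le1-u+u^2e^{|u|}$, for $0<\beta\le\gamma/3$ we get
\[
\sup_\x\E\big[e^{-2\beta B}\big]\le1-2\beta\delta(\kappa\Lambda_\alpha+o(1))+C\beta^2\delta,
\]
with $C$ independent of $\beta$. Fix $\beta$ so small that the right side is at most $1-c\delta$ for small $\xi$. Iteration yields $\E\|S_n\x\|^{-2\beta}\le Ce^{-c\delta n}$ for unit vectors $\x$.

Because $|\det S_n|=1$, unit vectors $\x,\x'$ satisfy $d(S_n\cdot x,S_n\cdot x')\le\|S_n\x\|^{-1}\|S_n\x'\|^{-1}$. By Cauchy--Schwarz,
\[
|P^nf(x)-P^nf(x')|\le\E\big[d(S_n\cdot x,S_n\cdot x')^\beta\big]\le Ce^{-c\delta n}.
\]
Now integrate in $x'$ against $\nu_\xi$.
\end{proof}

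\begin{lem}\label{lem:g}
For small $\xi$ there is a continuous function $g_\xi$ on $\PP$ such that $g_\xi-Pg_\xi=\delta f_\xi-\lambda(\xi)$, and $\|g_\xi\|_\infty\to0$ as $\xi\downarrow0$.
\end{lem}

\begin{proof}
The function $f=f_\xi-\lambda(\xi)/\delta$ has mean zero under $\nu_\xi$. By Lemmas \ref{lem:inc} and \ref{lem:mix}, the series $g_\xi=\delta\sum_{n\ge0}P^nf$ converges uniformly, and it solves the equation. By \eqref{eq:two} and Theorem \ref{thm:lambda}, $r_\xi:=\|f+Pf\|_\infty\to0$. Grouping the terms in pairs, we obtain
\[
\|g_\xi\|_\infty\le\delta\sum_{j\ge0}\min\big(r_\xi,Ce^{-2c\delta j}\big)\le C\sqrt{r_\xi}\;\delta\sum_{j\ge0}e^{-c\delta j}\le C\sqrt{r_\xi}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:measure}
Assume \eqref{S}. Then $\chi$ is the characteristic function of a real random variable $X$, and $X_\xi\to X$ in law as $\xi\downarrow0$. Moreover, $H(y)=\E[\log|X+y|]$ for all real $y$, and
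\begin{equation}\label{eq:moments}
\E|X|^s=M(s)\frac{\cos\theta s}{\cos(\pi s/2)},\qquad|\re s|<\min(1,2\alpha).
\end{equation}
\end{thm}

\begin{proof}
Following \cite{BQclt}, let $G(\x)=\E[\log|x_1X_\xi+\eta x_2|]$. By Theorem \ref{thm:G} and uniform integrability, $G(\x)-\log\|\x\|$ is a continuous function on $\PP$. The identity
\[
(\xi\epsilon x_1+\eta x_2)X_\xi+\eta x_1=X_\xi\big(x_1(\xi\epsilon+\eta/X_\xi)+\eta x_2\big)
\]
and \eqref{eq:inv} show that $\E[G(Y_1\x)]=G(\x)+\lambda(\xi)$. By Lemma \ref{lem:g}, $h+g_\xi$ satisfies the same equation. So $G-h-g_\xi$ is a continuous $P$-invariant function on $\PP$. It is constant, by Lemma \ref{lem:mix} and the density of H\"older functions. Both $G$ and $h$ vanish at $(0,1)$, and hence $|G-h|\le2\|g_\xi\|_\infty$. Taking $\x=(1,\eta y)$, we conclude that
\begin{equation}\label{eq:pot}
\sup_{y\in\R}\big|\E[\log|X_\xi+y|]-H(y)\big|\to0.
\end{equation}

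Away from $t=0$, the distributional Fourier transforms of the two functions of $y$ in \eqref{eq:pot} are $-\pi\E[e^{itX_\xi}]/|t|$ and $-\pi\chi(t)/|t|$. Therefore, for every $\phi\in C_c^\infty(0,\infty)$,
\[
\E\Big[\int e^{itX_\xi}\phi(t)\dd t\Big]\to\int\chi(t)\phi(t)\dd t.
\]
The function $x\mapsto\int e^{itx}\phi(t)\dd t$ is continuous on $\PP$ and vanishes at $\infty$. So any weak limit point $\nu$ of $\nu_\xi$ satisfies $\int_\R e^{itx}\dd\nu(x)=\chi(t)$ for $t>0$. Since $\chi(0+)=1$, it has no mass at $\infty$. This proves the convergence. Passing to the limit in \eqref{eq:inv} shows that $X$ and $\eta/X$ have the same law.

For $0<s<\min(1,2\alpha)$ we have $\int_0^\infty(\cos tx-1)t^{-s-1}\dd t=\Gamma(-s)\cos(\pi s/2)|x|^s$. Take expectations and use the Mellin transform of $\chi-1$ to get \eqref{eq:moments} for these $s$. The symmetry under $X\mapsto\eta/X$ and analytic continuation give the whole strip. In particular, $\E[\log|X|]=0$. Finally, for $b>0$, Frullani's integral gives
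\[
\re\int_0^\infty(1-e^{ity})e^{-bt}\chi(t)\frac{\mathrm dt}t=\E[\log|X+y+ib|]-\E[\log|X+ib|].
\]
Letting $b\downarrow0$ gives the formula for $H$.
\end{proof}

\begin{remark}
Suppose $\epsilon\ge0$ has a regularly varying tail of index $0<\alpha<1$ and $\eta=1$. Then $\theta=\pi/2$, and $X_\xi$ is the random continued fraction with partial quotients $\xi\epsilon_i$. By \eqref{eq:moments}, its limit has moments $\E[X^s]=M(s)$ in the stated strip.
\end{remark}

\begin{remark}
For $\alpha=\frac12$, the number $\log M(\frac12)$ is the value at $s=0$ of
\[
\int_0^\infty\frac{e^u-1}{(e^u+1)^2}u^{s-1}\dd u=\Gamma(s)\big[2(1-2^{2-s})\zeta(s-1)-(1-2^{1-s})\zeta(s)\big].
\]
This gives $\Lambda_{1/2}=2^{-1/6}e^{-6\zeta'(-1)}\approx2.4037$.
\end{remark}

\section{Variance Asymptotics}\label{sec:var}

\subsection{The general $0<\alpha\le2$ case}

We reduce the variance to $\E[V(X)]$ and then evaluate this expectation.

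\begin{lem}\label{lem:mart}
As $\xi\downarrow0$, we have $\sigma^2(\xi)/\delta\to\E[V(X)]$.
\end{lem}

\begin{proof}
Let $\x$ be a random unit vector, independent of the matrices, whose direction $Z_0$ has law $\nu_\xi$. Let $Z_n$ be the direction of $S_n\x$, with $S_0=I$. By Lemma \ref{lem:g}, the variables
\[
m_n=h(S_n\x)-h(S_{n-1}\x)+g_\xi(Z_n)-g_\xi(Z_{n-1})-\lambda(\xi)
\]
are stationary square-integrable martingale differences. They are ergodic because $\nu_\xi$ is the only invariant measure. Their partial sums differ from $\log\|S_n\x\|-n\lambda(\xi)$ by a bounded amount. The martingale CLT \cite{Bill} and Theorem \ref{thm:LP} thus give $\sigma^2(\xi)=\E[m_1^2]$.

By stationarity and Lemma \ref{lem:g},
\[
\E\big[(g_\xi(Z_1)-g_\xi(Z_0))^2\big]=2\int g_\xi\,(g_\xi-Pg_\xi)\dd\nu_\xi\le C\delta\|g_\xi\|_\infty=o(\delta).
\]
Also $\lambda(\xi)^2=o(\delta)$ and $\E[\Delta(Z_0)^2]=\delta\,\E[V_\xi(\eta/Z_0)]=O(\delta)$. Hence $\sigma^2(\xi)=\delta\,\E[V_\xi(\eta/Z_0)]+o(\delta)$. The variable $\eta/Z_0=Z_1-\xi\epsilon_1$ converges in law to $X$, so Lemma \ref{lem:inc} completes the proof.
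\end{proof}

The expectation $\E[V(X)]$ is a double integral that is cubic in $\chi$. In Mellin variables its integrand turns out to be odd, and so only residues contribute.

\begin{lem}\label{lem:EV}
With $R$ defined by \eqref{eq:R}, we have $\E[V(X)]=\frac12\kappa\Lambda_\alpha R(\alpha,\theta)$.
\end{lem}

\begin{proof}
Let $\Psi_0(t)=e^{-i\alpha\theta\sgn t}|t|^\alpha$. By \eqref{eq:V} and Theorem \ref{thm:measure}, $\E[V(X)]=\kappa J$, where
\[
J=\frac14\iint_{\R^2}\big(\Psi_0(t)+\Psi_0(s)-\Psi_0(t+s)\big)\chi(t)\chi(s)\chi(t+s)\frac{\mathrm dt\dd s}{|ts|}.
\]
Indeed, $\Psi=\Psi_0$ if $\eta=1$. If $\eta=-1$, then $\chi$ is real and even, so only $\re\Psi=\kappa\Psi_0$ contributes.

\emph{Step 1: reduction to a quadrant.} Changing $(t,s)$ to $(-t,-s)$ conjugates the integrand, so $J$ is twice the real part of the contribution of $t+s>0$. In the quadrant $(t,s)=(a,b)$ with $a,b>0$, symmetry lets us replace $\frac1{ab}=\frac1{a(a+b)}+\frac1{b(a+b)}$ by $\frac2{a(a+b)}$. The two remaining wedges contribute equally, and we parametrize one of them by $(t,s)=(-a,a+b)$. Writing $\chi_1=\Psi_0\chi$ and
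\[
T(f_1,f_2,f_3)=\int_0^\infty\!\!\int_0^\infty f_1(a)f_2(b)f_3(a+b)\frac{\mathrm da\dd b}{a(a+b)},
\]
we obtain
\begin{equation}\label{eq:J}
J=2\re\big[T(\re\chi_1,\chi,\chi)+iT(\im\chi,\chi_1,\chi)-iT(\im\chi,\chi,\chi_1)\big].
\end{equation}

\emph{Step 2: Mellin transforms.} Represent $f_2$ and $f_3$ as inverse Mellin transforms on the lines $\re s=\gamma$ and $\re r=2\gamma$, and put $w=s+r$. In each term of \eqref{eq:J}, the transforms $\hat f_2,\hat f_3$ are integrable on these lines and $\int_0^\infty|f_1(a)|a^{-3\gamma-1}\dd a<\infty$. So each term converges absolutely, and Fubini's theorem applies. The integral in $b$ is a beta integral, and it gives
\[
T(f_1,f_2,f_3)=\frac1{(2\pi i)^2}\int_{(2\gamma)}\int_{(\gamma)}\hat f_1(-w)\Gamma(w)\cdot\hat f_2(s)\Gamma(1-s)\cdot\frac{\hat f_3(r)}{\Gamma(1+r)}\dd s\dd r.
\]
Here $\hat\chi(s)=e^{i\theta s}\Gamma(s)M(s)$ and, since $K$ is even, $\hat\chi_1(s)=e^{i\theta s}K(s)/\Gamma(1-s)$. Conjugating $\chi$ or $\chi_1$ changes the sign of $\theta$. The three factors are therefore
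\begin{align*}
\hat f_1(-w)\Gamma(w)&=\cos(\theta w)\frac{K(w)}w\ \ (f_1=\re\chi_1),&&\sin(\theta w)\frac{N(w)}{w^2}\ \ (f_1=\im\chi),\\
\hat f_2(s)\Gamma(1-s)&=e^{i\theta s}\frac{N(s)}s\ \ (f_2=\chi),&&e^{i\theta s}K(s)\ \ (f_2=\chi_1),\\
\frac{\hat f_3(r)}{\Gamma(1+r)}&=e^{i\theta r}\frac{M(r)}r\ \ (f_3=\chi),&&e^{i\theta r}K(r)\frac{\sin\pi r}{\pi r}\ \ (f_3=\chi_1).
\end{align*}
An integrand that commutes with conjugation has a real double integral. Expanding $e^{i\theta w}=\cos\theta w+i\sin\theta w$ in \eqref{eq:J} thus yields $J=\frac2{(2\pi i)^2}\int_{(2\gamma)}\int_{(\gamma)}\Phi\dd s\dd r$, where
\[
\Phi=\cos^2(\theta w)\frac{K(w)N(s)M(r)}{wsr}-\frac{\sin^2(\theta w)}{w^2}N(w)\left[K(s)\frac{M(r)}r-\frac{N(s)}sK(r)\frac{\sin\pi r}{\pi r}\right].
\]

To justify this expansion and the contour shifts below, let $y_1,y_2,y_3$ be the absolute values of the imaginary parts of $w,s,r$. By \eqref{eq:growth}, the exponential order of every term is at most
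\[
2|\theta|y_1-\frac\pi{2\alpha}(y_1+y_2+y_3)-\frac\pi2(y_1+y_2-y_3)\le-\Big(\frac\pi{2\alpha}-|\theta|\Big)(y_1+y_2+y_3),
\]
where we used $y_3\le y_1+y_2$ and $y_1\le y_2+y_3$. So every term decays exponentially.

\emph{Step 3: residues.} Move the $s$-line to $\re s=-\gamma$, crossing the pole $s=0$. Then move the $r$-line to $\re r=-2\gamma$, crossing the poles $r=-s$ and $r=0$. Since $\Phi(-s,-r)=-\Phi(s,r)$, the final double integral is the negative of the initial one. Hence $J$ is the sum of the line integrals, each divided by $2\pi i$, of
\[
\Res_{s=0}\Phi=\frac{K(r)M(r)}{r^2},\qquad\Res_{r=-s}\Phi=-\Lambda_\alpha\frac{N(s)M(s)}{s^2},\qquad\Res_{r=0}\Phi=\cos(2\theta s)\frac{K(s)N(s)}{s^2}.
\]
These functions are even, so each can be integrated along $\re s=\gamma$. Using also $\int_{(\gamma)}s^{-2}\dd s=0$, we get
\[
J=\frac1{2\pi i}\int_{(\gamma)}\big[K(s)M(s)+\cos(2\theta s)K(s)N(s)-\Lambda_\alpha N(s)M(s)-\Lambda_\alpha\big]\frac{\mathrm ds}{s^2}.
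\]
The integrand is now regular at $0$, and we move the contour to $s=iy$. There $N=L(y)M$, and $KM=\Lambda_\alpha L(y/\alpha)$ by \eqref{eq:KM}. This gives $J=\frac12\Lambda_\alpha R(\alpha,\theta)$.
\end{proof}

\begin{thm}\label{thm:var}
Assume \eqref{S}, and let $\theta$ and $R$ be given by \eqref{eq:theta} and \eqref{eq:R}. Then the model \eqref{eq:model} satisfies
\[
\lim_{\xi\downarrow0}\frac{\sigma^2(\xi)}{\lambda(\xi)}=R(\alpha,\theta).
\]
In particular, for $\eta=-1$ the limit depends only on $\alpha$.
\end{thm}

\begin{proof}
Combine Lemmas \ref{lem:mart} and \ref{lem:EV} with Theorem \ref{thm:lambda}.
\end{proof}

\subsection{The $\alpha=1$ case}

The last statement below describes the graph simulated in \cite[Section 5]{MMPPS} near the origin. It agrees with \cite{DLA,TS}.

\begin{prop}\label{prop:one}
We have $\Lambda_1=1$ and $R(1,\theta)=2\theta\cot\theta$ for $|\theta|<\pi/2$, with the value $2$ at $\theta=0$. For standard Cauchy $\epsilon$, $\sigma^2(\xi)\sim\xi$ as $\xi\downarrow0$.
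\end{prop}

\begin{proof}
Here $M\equiv1$. With $u=\pi y$, formula \eqref{eq:R} becomes
\[
R(1,\theta)=2\int_0^\infty\Big(\frac1{u^2}-\frac1{\sinh^2u}\Big)\mathrm du-2\int_0^\infty\frac{\cosh(2\theta u/\pi)-1}{\sinh^2u}\dd u.
\]
The first integral is $1$. Expanding $\sinh^{-2}u=4\sum_{j\ge1}je^{-2ju}$ shows that the second is $\sum_{j\ge1}2\theta^2/(\pi^2j^2-\theta^2)=1-\theta\cot\theta$. For the standard Cauchy law, $\psi(\xi)\sim\xi$ and $\theta=0$.
\end{proof}

\subsection{The $\alpha=2$ case}

Let $\alpha=2$ and $\omega=0$. Then
\[
\log M(s)=-\int_0^\infty e^{-t}\frac{\cosh st-1}{\sinh2t}\frac{\mathrm dt}t,\qquad\log\frac1{\cos(\pi s/2)}=\int_0^\infty\frac{\cosh st-1}{\sinh t}\frac{\mathrm dt}t,
\]
the second by \eqref{eq:Malm} for $|\re s|<1$. Since $\frac1{\sinh t}-\frac{e^{-t}}{\sinh2t}=\frac{2e^{-t}}{1-e^{-4t}}$, another application of \eqref{eq:Malm} gives
\begin{equation}\label{eq:M2}
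\frac{M(s)}{\cos(\pi s/2)}=\frac{\Gamma(\frac{1+s}4)\Gamma(\frac{1-s}4)}{\Gamma(\frac14)^2}.
\end{equation}
Continuing to $s=2$, we find $\Lambda_2=4\Gamma(\frac34)^2/\Gamma(\frac14)^2$. The law of $X$ is symmetric because $\chi$ is real. By \eqref{eq:moments}, \eqref{eq:M2} and the beta integral, its density is proportional to $(1+x^4)^{-1/2}$. These are the constant and the density found in \cite{DG}. For the variance we need one more integral.

\begin{lem}\label{lem:energy}
If $X,X'$ are independent with density proportional to $(1+x^4)^{-1/2}$ on $\R$, then
\[
\E\big[\log|X^2-X'^2|\big]=\log2+\frac\pi6.
\]
\end{lem}

\begin{proof}
Let $\wp$ be the Weierstrass function with $g_2=-4$ and $g_3=0$, so that $\wp'^2=4\wp^3+4\wp$. Its period lattice is a square lattice turned by $\pi/4$, namely $\Omega(\mathbb Z+\frac{1+i}2\mathbb Z)$ for some $\Omega>0$. On $(0,\Omega)$, the function $\wp$ decreases from $\infty$ to $0$ and then increases back. The density of $X^2$ is proportional to $(4v^3+4v)^{-1/2}$ on $v>0$. Hence $X^2$ has the law of $\wp(U)$, with $U$ uniform on $(0,\Omega)$.

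Put $q=e^{\pi i(1+i)}=-e^{-\pi}$ and
\[
A=\frac{2\pi}\Omega\prod_{j\ge1}(1-q^j)^2,\qquad\vartheta(u)=2\sin\frac{\pi u}\Omega\prod_{j\ge1}(1-q^je^{2\pi iu/\Omega})(1-q^je^{-2\pi iu/\Omega}).
\]
The classical product formulas \cite[Chapter 18]{Lang} state that
\[
\wp(u)-\wp(u')=-A^2\frac{\vartheta(u+u')\vartheta(u-u')}{\vartheta(u)^2\vartheta(u')^2},\qquad g_2^3-27g_3^2=qA^{12}.
\]
By Jensen's formula, the $\Omega$-periodic function $\log|\vartheta|$ has mean zero on $(0,\Omega)$. The first identity therefore shows that the expectation equals $2\log A$. The second gives $A^{12}=64e^\pi$.
\end{proof}

\begin{thm}\label{thm:two}
We have $R(2,0)=\pi/3$. Consequently, if $\E[\epsilon]=0$ and $0<\E[\epsilon^2]<\infty$, then for either sign $\eta$, as $\xi\downarrow0$,
\[
\sigma^2(\xi)\sim\frac\pi3\,\lambda(\xi)\sim\frac\pi3\,\frac{\Gamma(3/4)^2}{\Gamma(1/4)^2}\,\E[\epsilon^2]\,\xi^2.
\]
\end{thm}

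\begin{proof}
Write $R(2,0)=I_1+I_2-I_3$, where each $I_j$ has the form $\frac2\pi\int_0^\infty(1-f(y))y^{-2}\dd y$, with $f(y)$ equal to $L(y/2)$, $L(y)L(y/2)$ and $L(y)M(iy)^2$ respectively. Substitute $u=\pi y/2$. The partial fraction expansion of $1/\sinh u$ gives
\[
I_1=\int_0^\infty\Big(\frac1{u^2}-\frac1{u\sinh u}\Big)\mathrm du=\sum_{j\ge1}\int_0^\infty\frac{2(-1)^{j-1}}{u^2+\pi^2j^2}\dd u=\log2.
\]
Direct integration gives
\[
I_2=\int_0^\infty\Big(\frac1{u^2}-\frac{\cosh u}{\sinh^2u}+\frac1{\cosh u}\Big)\mathrm du=\frac\pi2.
\]

For $I_3$, formula \eqref{eq:HF} with $\theta=0$ reads $H(x)=\frac1{2\pi i}\int_{(\gamma)}N(s)\cos(\pi s/2)|x|^ss^{-2}\dd s$. By \eqref{eq:moments},
\[
\E[H(X)]=\frac1{2\pi i}\int_{(\gamma)}\big(N(s)M(s)-1\big)\frac{\mathrm ds}{s^2}=\frac{I_3}2.
\]
Theorem \ref{thm:measure} and the symmetry of $X$ now give $I_3=2\E[\log|X+X'|]=\E[\log|X^2-X'^2|]$. By Lemma \ref{lem:energy},
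\[
R(2,0)=\log2+\frac\pi2-\log2-\frac\pi6=\frac\pi3.
\]
The last assertion follows from Theorems \ref{thm:lambda} and \ref{thm:var}, since $\psi(\xi)\sim\frac12\E[\epsilon^2]\xi^2$.
\end{proof}

\begin{remark}
Theorem \ref{thm:two} needs no moment beyond the second and no smoothness. In particular, it applies to the random Fibonacci recursion $u_{n+1}=\pm\xi u_n+u_{n-1}$ with independent fair signs.
\end{remark}

\end{document}
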